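# Multi-start predictive control barrier functions: How many continuous planners does recovery need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive control barrier functions return a learning-based control system to its safe set after an unexpected disturbance. Their guarantee presumes a global solution of a nonconvex problem, whereas a fast implementation often has only a few warm starts or network outputs, each continuous in the state. We determine how many such planners are needed. For continuous dynamics with $n$ states, a compact convex input set and a terminal control barrier function, rollouts of $n+1$ planners designed offline define an exact control barrier function. It has the original domain and at least the original safe set. The number is sharp: for a quadratic system, any $n$ continuous feedback laws have a common safe state at which each causes irreversible divergence. We also determine what fewer planners achieve. For every system in our class and all but finitely many optimality tolerances, the least volume of states at which $q$ planners with Lipschitz constant $\Lambda$ all miss the tolerance is either zero for large $\Lambda$ or of exact order $\Lambda^{-r}$. The exponent is an integer $r\ge q$, the lowest dimension in which a topological obstruction occurs.

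## I. INTRODUCTION

Learning-based controllers rarely come with a proof of constraint satisfaction. A safety filter supplies one by checking each proposed input and replacing it when necessary. The check can use a control barrier function [2] or an online search for a backup plan that ends in a known safe set [3].

A large disturbance can make this search infeasible. Wabersich and Zeilinger [1] addressed the problem by minimizing the predicted violation of progressively tightened constraints. They showed that the optimal value is itself a control barrier function, so that the filter recovers throughout a large domain.

Their argument uses a global minimizer. In undisturbed operation this requirement can be dropped, because the previous plan remains available [4]. Recovery, however, begins when a disturbance has invalidated that plan. A new one must then be found within a sampling period, typically by a neural network or a few local solver iterations. This raises the question of how many such attempts must run in parallel to preserve the guarantee.

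### A. Contributions

We call a continuous map from states to input sequences a *planner*. We work in the setting of [1], with a convex input set and a terminal set strictly inside the tightened constraints.

1. **Sufficiency.** Rollouts of $n+1$ planners yield an exact control barrier function and finite-time recovery on the whole domain of [1] (Theorem III.1). The number does not depend on the horizon, the constraints or the number of local minima.
2. **Failure rate.** For all but finitely many tolerances, the best $q$ planners with Lipschitz constant $\Lambda$ fail on a volume that is eventually zero or of exact order $\Lambda^{-r_q}$. We identify the integer $r_q$ topologically and show that each further planner raises it by at least one (Theorem III.3).
3. **Necessity.** For a quadratic system and all small perturbations of it, no filter that chooses among $n$ continuous feedback laws is safe on the whole safe set (Theorem V.1).

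Two further examples give $r_q=q$ for a class of planar collision avoidance problems, and show that it is undecidable whether a single planner suffices.

The results concern online computation. The offline design still uses near-optimal plans on a grid, whose size can be exponential in $n$. The lower bounds do not apply to methods that are discontinuous in the state, such as branch and bound.

### B. Related work

Didier and Zeilinger [5] learn the value function of [1] and prove input-to-state stability with respect to the approximation error. Their filter still solves a generally nonconvex problem in the current input, and they point out that the filter policy can be discontinuous. A multi-agent version of [1] is given in [6], and [7] treats unbounded disturbances by means of an incremental Lyapunov function. Our filter needs no online optimization or incremental stability, and it leaves no residual error.

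In [8], [9], one network proposes a plan and the shifted previous plan serves as a fallback. This presupposes a valid previous plan. Learning several initial guesses is proposed in [10]. We determine how many are needed in the worst case and what each one gains.

Counting continuous branches goes back to Schwarz [11], and was applied to algorithms by Smale [12] and to motion planning by Farber [13]. Upper bounds of the form "dimension plus one" and lower bounds by cup products are classical in that theory. Our design uses the shifted grids of Kolmogorov and Ostrand [14]; see [18] for a related device in network approximation. The proof of the failure law adapts the deformation of Federer and Fleming [15], in the spirit of White [16]. Its superadditivity parallels that of categorical sequences [17]. Obtaining noncomputable geometric bounds from the word problem is also a known method [19]. To our knowledge, the exact barrier function, the closed-loop impossibility result and the two-sided failure law are new.

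### C. Notation and common definitions

The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the vector of ones, and $a^+=\max(a,0)$ componentwise. The maps $\operatorname{sat}$ and $\operatorname{clip}$ project $\mathbb R$ onto $[-1,1]$ and $[0,1]$. A *polyhedron* is a finite union of simplices, and its dimension is the largest of their dimensions.

**Definition I.1** ([1]). A continuous function $V$ is a *control barrier function* with domain $\mathcal D$ and safe set $\mathcal S=\{V\le0\}\subseteq\mathcal D$ if both sets are nonempty and compact and

$$\min_{u\in\mathbb U}V(f(x,u))\le0\ \text{ on }\mathcal S,\qquad \min_{u\in\mathbb U}V(f(x,u))\le V(x)-\Delta V(x)\ \text{ on }\mathcal D\setminus\mathcal S,$$

for a continuous function $\Delta V$ that is positive on $\mathcal D\setminus\mathcal S$.

## II. PRELIMINARIES

Consider the system

$$x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb U\subset\mathbb R^m,$$

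with state constraints $\mathbb X=\{x:c(x)\le0\}$.

### A. Predictive control barrier functions

A *plan* is a sequence $\mathbf u=(u_0,\dots,u_{N-1})\in\mathbb Y:=\mathbb U^N$. Its *rollout* from $x$ is $x_0=x$, $x_{i+1}=f(x_i,u_i)$. Let

$$\ell_i(x)=\|(c(x)+\Delta_i\mathbf 1)^+\|,\qquad 0=\Delta_0<\dots<\Delta_{N-1},$$

so that $\ell_0$ is the actual constraint violation. With the slack variables eliminated, the problem of [1] is

$$h(x)=\min_{\mathbf u\in\mathbb Y}J(x,\mathbf u),\qquad J(x,\mathbf u)=\sum_{i=0}^{N-1}\ell_i(x_i)+\alpha_fh_f(x_N)^+ .\tag{1}$$

Its safe set is $\mathcal S_{\rm PB}=\{h=0\}$ and its domain is $\mathcal D_{\rm PB}=\{h\le\alpha_f\gamma_f\}$, where $\alpha_f,\gamma_f>0$.

**Assumption 1.** The functions $f,c,h_f$ are continuous, $\mathbb U$ is nonempty, compact and convex, the sublevel sets of $\ell_0$ are compact, and $N\ge2$.

It follows that $h$ is continuous. Since $h\ge\ell_0$, its sublevel sets are compact.

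**Assumption 2.** The set $\mathcal D_f=\{h_f\le\gamma_f\}$ is compact and $\mathcal S_f=\{h_f\le0\}$ is nonempty. For $x\in\mathcal D_f$,

$$\ell_{N-1}(x)+\alpha_f\min_{u\in\mathbb U}h_f(f(x,u))^+\le\alpha_fh_f(x)^+,\tag{2}$$

with strict inequality if $h_f(x)>0$.

Assumption 2 holds for all large $\alpha_f$ if $h_f$ is a control barrier function on $\mathcal D_f$ and $c<-\Delta_{N-1}\mathbf 1$ on $\mathcal S_f$. Indeed, the closure of $\{x\in\mathcal D_f:\ell_{N-1}(x)>0\}$ is then compact and misses $\mathcal S_f$, so the achievable decrease of $h_f^+$ has a positive minimum on it. Note also that (2) gives $\mathcal S_f\subseteq\mathcal S_{\rm PB}$.

We recall the shifting argument of [1].

**Lemma II.1.** Let Assumptions 1 and 2 hold and let $J(x,\mathbf u)\le\alpha_f\gamma_f$. For some $v\in\mathbb U$,

$$J\big(x_1,(u_1,\dots,u_{N-1},v)\big)\le J(x,\mathbf u)-\ell_0(x),$$

with strict inequality unless the right-hand side is zero.

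*Proof.* The cost bound gives $x_N\in\mathcal D_f$. Let $v$ attain the minimum in (2) at $x_N$. Shifting replaces $\ell_i(x_i)$ by $\ell_{i-1}(x_i)$ for $1\le i<N$, and the terminal cost by the left-hand side of (2). No term increases, and every positive term decreases. ∎

### B. Planners and their failure sets

**Definition II.2.** A *planner* is a continuous map $\mathbb R^n\to\mathbb Y$. For planners $\mu=(\mu_1,\dots,\mu_q)$, put $h_\mu(x)=\min_jJ(x,\mu_j(x))$.

A neural network with outputs in $\mathbb Y$ is a planner. So is a continuous warm start followed by finitely many continuous solver iterations. We always have $h_\mu\ge h$. Since $\mathbb Y$ is compact and convex, mollification approximates any planner by Lipschitz planners, uniformly on compact sets.

Fix a level $H>0$, which specifies the states of interest $\mathcal D_H=\{h\le H\}$. Define the excess cost and the *failure set* at tolerance $\eta>0$ by

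$$E(x,\mathbf u)=\min\{J(x,\mathbf u),H\}-\min\{h(x),H\},\qquad \mathcal F(\mu,\eta)=\{x:\min_jE(x,\mu_j(x))>\eta\}.$$

Thus $\mu$ fails at $x$ exactly when $h(x)<H-\eta$ and none of its plans is within $\eta$ of the optimum.

The function $E$ vanishes outside the compact set $\mathcal D_H\times\mathbb Y$ and is therefore uniformly continuous. For $\beta>0$, let $a(\beta)>0$ be such that

$$\|x-x'\|\le a(\beta),\quad \|\mathbf u-\mathbf u'\|\le a(\beta)\quad\Longrightarrow\quad|E(x,\mathbf u)-E(x',\mathbf u')|\le\beta.\tag{3}$$

## III. MULTI-START PREDICTIVE CONTROL BARRIER FUNCTIONS

Let $\theta=\frac12\min\{\Delta_1,\alpha_f\gamma_f\}$. The proposed barrier function is

$$\hat h(x)=\max\{\ell_0(x),\ h_\mu(x)-\theta\},\qquad \hat{\mathcal S}=\{\hat h=0\}.$$

The offset $\theta$ absorbs the suboptimality of the planners, while the first entry keeps $\hat{\mathcal S}$ inside $\mathbb X$. An input $u\in\mathbb U$ is *accepted* at $x$ if

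$$\hat h(f(x,u))\le\big(\hat h(x)-\ell_0(x)-\eta\big)^+.\tag{4}$$

> **Algorithm 1** (multi-start safety filter). At each time $k$:
>
> 1. Measure $x(k)$ and obtain the performance input $u_p(k)$.
> 2. Roll out $\mu_1(x(k)),\dots,\mu_q(x(k))$ and select a cheapest plan $\mathbf u$.
> 3. If $u_p(k)$ is accepted, apply it. Otherwise apply $u_0$, or any other accepted input.

With $u_0$ as the fallback, one step takes at most $2q$ rollouts.

### A. The function $\hat h$ is a control barrier function

**Theorem III.1.** Let Assumptions 1 and 2 hold. For every sufficiently small $\eta>0$ there are $n+1$ Lipschitz planners with

$$h_\mu\le h+\eta\quad\text{on }\mathcal D_{\rm PB}.\tag{5}$$

For any planners satisfying (5), the following hold.

1. The function $\hat h$ is a control barrier function with domain $\mathcal D_{\rm PB}$, and $\mathcal S_{\rm PB}\subseteq\hat{\mathcal S}\subseteq\mathbb X$.
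2. On $\mathcal D_{\rm PB}$, the fallback $u_0$ is accepted. So is every $u\in\mathbb U$ with $f(x,u)\in\mathcal S_{\rm PB}$.
3. Under Algorithm 1 with arbitrary performance inputs, $\mathcal D_{\rm PB}$ and $\hat{\mathcal S}$ are forward invariant. For $x(0)\in\mathcal D_{\rm PB}$,

$$\sum_{k\ge0}\ell_0(x(k))\le h(x(0)),\qquad x(k)\in\hat{\mathcal S}\quad\text{for all }k\ge h(x(0))/\eta .$$

*Proof.* We take $\eta\le\theta$. The planners are supplied by Proposition IV.1 with $H=2\alpha_f\gamma_f$. The rest of the proof has three parts.

*a) Decrease for near-optimal plans.* The continuous function

$$G(x,\mathbf u)=\max\{J(x,\mathbf u)-\ell_0(x),\theta\}-h(f(x,u_0))$$

is positive whenever $x\in\mathcal D_{\rm PB}$ and $\mathbf u$ is optimal, by Lemma II.1. Hence, for all small $\eta$,

$$x\in\mathcal D_{\rm PB},\quad J(x,\mathbf u)\le h(x)+\eta\quad\Longrightarrow\quad G(x,\mathbf u)\ge2\eta.\tag{6}$$

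Otherwise counterexamples with $\eta\to0$ would accumulate at an optimal pair with $G\le0$. Fix such an $\eta$.

*b) The fallback is accepted.* Let $x\in\mathcal D_{\rm PB}$, $s=h_\mu(x)-\ell_0(x)$ and $x_1=f(x,u_0)$. The right-hand side of (4) equals $(s-\theta-\eta)^+$. By (6) and $s\le h(x)+\eta$,

$$h(x_1)\le\max\{s,\theta\}-2\eta\le\alpha_f\gamma_f .$$

So (5) applies at $x_1$ and gives

$$h_\mu(x_1)-\theta\le(s-\theta)^+-\eta\le(s-\theta-\eta)^+.$$

To bound $\ell_0(x_1)$, put $y=(c(x_1)+\Delta_1\mathbf 1)^+$, so that $c(x_1)^+=(y-\Delta_1\mathbf 1)^+$. This vector is zero if $\|y\|\le\Delta_1$. Otherwise it is componentwise at most $(1-\Delta_1/\|y\|)y$. Since $\|y\|=\ell_1(x_1)\le s$ and $\theta+\eta\le\Delta_1$,

$$\ell_0(x_1)\le(s-\Delta_1)^+\le(s-\theta-\eta)^+ .$$

Together, the two bounds give (4).

*c) Sets and closed loop.* On $\mathcal D_{\rm PB}$ we have $0\le\hat h\le h$, because $\eta\le\theta$. Hence $\mathcal S_{\rm PB}\subseteq\hat{\mathcal S}$, which completes statement 2. Moreover $\hat{\mathcal S}$ is closed and

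$$\hat{\mathcal S}\subseteq\mathbb X\cap\{h\le\theta\}\subseteq\mathcal D_{\rm PB}.$$

Statement 1 follows from (4) with the decrease function $\min\{\hat h,\eta\}$.

If $x'$ is the successor under any accepted input, then

$$h(x')\le\hat h(x')+\theta\le\max\{s-\eta,\theta\}\le\alpha_f\gamma_f .$$

Thus $\mathcal D_{\rm PB}$ is invariant. Finally, (4) implies both $\hat h(x')\le\hat h(x)-\ell_0(x)$ and $\hat h(x')\le(\hat h(x)-\eta)^+$. Summing the first inequality and iterating the second proves statement 3. ∎

### B. The failure rate of fewer planners

Planners that sometimes fail are still useful. Let $H=\alpha_f\gamma_f$, and suppose a disturbance leaves the system at a state $x\notin\mathcal F(\mu,\eta)$ with $h(x)<H-\eta$. By Lemma II.1, repeatedly shifting the best plan keeps the total future violation at most $h(x)+\eta$. It therefore matters how likely a disturbance is to land in the failure set. Define

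$$\varphi_q(\eta,\Lambda)=\inf\{\operatorname{vol}\mathcal F(\mu,\eta):\ \mu_1,\dots,\mu_q\text{ are }\Lambda\text{-Lipschitz planners}\}.$$

We show that its decay is governed by a quantity that involves neither volumes nor Lipschitz constants.

**Definition III.2.** The *obstruction dimension* $r_q(\eta)$ is the least dimension of a polyhedron in $\mathbb R^n$ that meets $\mathcal F(\mu,\eta)$ for every choice $\mu$ of $q$ planners. If there is no such polyhedron, $r_q(\eta)=\infty$.

The function $r_q$ is nondecreasing in $\eta$ and takes values in $\{0,\dots,n,\infty\}$. Considering a simplex that contains $\mathcal D_H$ shows that $r_q(\eta)=\infty$ if and only if some $q$ planners never fail.

**Theorem III.3.** Let Assumption 1 hold and fix $H>0$. For all $q,q'\ge1$ and $0<\eta<\eta'$,

$$r_q(\eta)\ge q,\qquad r_{q+q'}(\eta')\ge r_q(\eta)+r_{q'}(\eta).\tag{7}$$

For all but at most $n(n+1)/2$ values of $\eta>0$, (7) also holds with $\eta'=\eta$, and the following is true for every $q$, with $r=r_q(\eta)$.

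1. If $r=\infty$, then $\varphi_q(\eta,\Lambda)=0$ for all large $\Lambda$.
2. If $r<\infty$, there is a constant $C$, independent of $\Lambda$, such that

$$C^{-1}\Lambda^{-r}\le\varphi_q(\eta,\Lambda)\le C\Lambda^{-r}\qquad\text{for all }\Lambda\ge1.$$

The upper bound remains valid with any Borel probability measure in place of the volume, with $C$ independent of the measure.

*Proof.* We use two results from Appendix A, each of which costs an arbitrarily small increase of the tolerance. By Lemma A.1, a failure volume of $o(\Lambda^{-p})$ along a sequence excludes obstructions of dimension at most $p$. By Lemma A.2, the absence of obstructions below dimension $r$ yields random planners that fail at each state with probability $O(\Lambda^{-r})$.

*a) Inequalities (7).* By convexity of $\mathbb Y$, one planner can interpolate optimal plans on a finite set. Hence $r_q\ge1$.

Let $r=r_q(\eta)$ and $r'=r_{q'}(\eta)$. The second inequality is immediate if either is infinite. Otherwise choose $\eta''\in(\eta,\eta')$ and combine two independent random families from Lemma A.2. The resulting $q+q'$ planners fail at each state, at tolerance $\eta''$, with probability $O(\Lambda^{-r-r'})$. Integration over $\mathcal D_H$ gives

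$$\varphi_{q+q'}(\eta'',\Lambda)=O(\Lambda^{-r-r'}).$$

Lemma A.1 with $p=\min\{r+r'-1,n\}$ gives $r_{q+q'}(\eta')>p$. This proves the second inequality, since a value above $n$ is infinite. The first follows by induction from $r_{q+1}(\eta)\ge r_q(\eta/2)+r_1(\eta/2)$.

*b) Exceptional tolerances.* For $q>n$ we have $r_q\equiv\infty$. For $q\le n$, the monotone function $r_q$ takes values in $\{q,\dots,n,\infty\}$ and so has at most $n+1-q$ discontinuities. We exclude these points, at most $n(n+1)/2$ in total. Near any remaining $\eta$ all $r_q$ are constant, which gives (7) with $\eta'=\eta$.

*c) Rates.* If $r=\infty$, take planners that never fail at a slightly smaller tolerance and mollify them. By (3), this proves statement 1.

If $r<\infty$, apply Lemma A.2 starting from a slightly smaller tolerance. Fubini's theorem gives the upper bound, both for the volume on $\mathcal D_H$ and for any probability measure.

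If $\liminf_{\Lambda\to\infty}\Lambda^r\varphi_q(\eta,\Lambda)$ were zero, Lemma A.1 would give $r_q(\eta')>r$ for all $\eta'>\eta$, contradicting local constancy. So the lower bound holds for large $\Lambda$. It extends to all $\Lambda\ge1$ because $\varphi_q$ is nonincreasing in $\Lambda$. ∎

**Remark III.4.** The proof uses only that $J$ is continuous, $\mathbb Y$ is compact and convex, and $\mathcal D_H$ is compact. Theorem III.3 therefore holds for every parametric optimization problem with these properties, including soft-constrained nonlinear model predictive control.

## IV. PLANNER DESIGN

We construct the $n+1$ planners as shifted evaluations of a single function.

*Step 1.* Choose $b>0$ such that $|E(x,\mathbf u)-E(x',\mathbf u)|\le\eta/2$ whenever $\|x-x'\|_\infty\le b$. Choose plans $\pi(z)$, $z\in\mathbb Z^n$, with $E(bz,\pi(z))\le\eta/2$. Only the finitely many grid points in $\mathcal D_H$ require any computation.

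*Step 2.* Fix $\bar{\mathbf u}\in\mathbb Y$. Writing $[x]_l$ for the coordinates of $x$, set

$$g(x)=\operatorname{clip}\Big(4(n+1)\min_l\operatorname{dist}([x]_l/b,\mathbb Z)-1\Big),\qquad \nu(x)=(1-g(x))\,\bar{\mathbf u}+g(x)\,\pi(\lfloor x/b\rfloor).$$

*Step 3.* Set $\mu_j(x)=\nu\big(x+\frac{jb}{n+1}\mathbf 1\big)$ for $j=1,\dots,n+1$.

**Proposition IV.1.** Under Assumption 1, these planners satisfy $\mathcal F(\mu,\eta)=\emptyset$. They are Lipschitz with constant $4(n+1)\operatorname{diam}(\mathbb Y)/b$.

*Proof.* The function $\nu$ has this Lipschitz constant on each closed grid cell and equals $\bar{\mathbf u}$ on the cell boundaries. The bound therefore holds globally.

Fix $x$. For each coordinate $l$, the numbers $[x]_l/b+j/(n+1)$ are equally spaced modulo one. At most one of them is at distance less than $1/(2(n+1))$ from $\mathbb Z$. The $n$ coordinates thus rule out at most $n$ indices $j$. For a remaining index, $g$ equals one at the shifted point. Then $\mu_j(x)=\pi(z)$ with $\|x-bz\|_\infty\le b$, so $E(x,\mu_j(x))\le\eta$. ∎

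If $E$ is $L$-Lipschitz in $x$ for the maximum norm, the constant is $8(n+1)L\operatorname{diam}(\mathbb Y)/\eta$.

The plans $\pi(z)$ need not be stored in a table. Any circuit that computes them can be converted to a network of comparable size.

**Proposition IV.2.** Suppose that, after a translation of coordinates, $\mathcal D_H+[0,b]^n\subseteq[0,2^Bb]^n$. Suppose also that a circuit of $s$ NAND gates computes $\pi(z)$ in fixed-point format from the $nB$ bits of $z$. Then $\nu$ agrees on this cube with a ReLU network, with skip connections, that has $O(s+nB)$ neurons.

The proof is in Appendix B. Projecting the network's argument onto the cube preserves the conclusions of Proposition IV.1.

## V. EXAMPLES

### A. A quadratic system that needs $n+1$ planners

Let $n=m=Kd$, and split $x$ and $u$ into blocks $x^j,u^j\in\mathbb R^d$, $j=1,\dots,K$. For a unit vector $e\in\mathbb R^d$, consider

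$$f^j(x,u)=8\big(\|x^j+u^j\|^2-1\big)e+w^j(x,u),\qquad\|u^j\|\le1,\qquad c_j(x)=\|x^j\|-2,\tag{8}$$

where $w$ is any continuous perturbation with $\|w^j\|\le1/4$. Take $h_f(x)=\max_j\|x^j\|-\frac12$, $\gamma_f=1$, $\alpha_f\ge\sqrt K$, any $N\ge2$, and $\Delta_{N-1}\le1$.

**Theorem V.1.** System (8) satisfies Assumptions 1 and 2, and $\mathcal S_{\rm PB}=\mathbb X$. Let $q\le K$.

1. For any continuous $\kappa_1,\dots,\kappa_q:\mathbb R^n\to\mathbb U$ there is a state $x\in\mathcal S_{\rm PB}$ such that, after any of the inputs $\kappa_j(x)$, the state diverges whatever inputs follow.
2. If the $\kappa_j$ are $\Lambda$-Lipschitz, such states fill a volume of at least $C^{-1}(1+\Lambda)^{-qd}$, where $C$ depends only on $K$ and $d$.
3. If $w=0$ and $\eta<\min\{1,H\}$, then $r_q(\eta)=qd$.

*Proof.* From every $x\in\mathbb X$, some input achieves $\|x^j+u^j\|=1$ for all $j$ and hence leads into $\mathcal S_f$. Also $\mathcal D_f\subset\mathbb X$ and $\ell_{N-1}\le\sqrt K\,(h_f-\frac12)^+$. These facts give (2) and $\mathcal S_{\rm PB}=\mathbb X$.

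If $\|x^j\|\ge3$, every input gives $\|f^j\|\ge8\|x^j\|(\|x^j\|-2)-\frac14\ge7\|x^j\|$. If $\|x^j+u^j\|\le\frac12$, then $\|f^j\|>3$. An input of the latter kind therefore makes divergence unavoidable.

1) Fix $x^{q+1},\dots,x^K$ in their unit balls. By Brouwer's theorem, the map

$$(x^1,\dots,x^q)\mapsto\big(-\kappa_1^1(x),\dots,-\kappa_q^q(x)\big)$$

has a fixed point in the product of the unit balls. There $x^j+\kappa_j^j(x)=0$ for each $j\le q$, so the $j$th law makes the $j$th block diverge.

2) In the same $qd$-dimensional slice, consider the ball of radius $1/(2+2\Lambda)$ around the fixed point. It lies in $\mathbb X$, and on it $\|x^j+\kappa_j^j(x)\|\le\frac12$ for all $j\le q$. Integrating over the slices gives the bound.

3) Apply part 1 to the first inputs of $q$ planners, in the slice through the origin. At the fixed point, $h=0$ and $h_\mu>1$. So the cube $[-1,1]^{qd}\times\{0\}$ meets every failure set, and $r_q(\eta)\le qd$.

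For the converse, let $\psi(s)=8(\max\{1,s-1\}^2-1)$. This nondecreasing function is the least possible value of $\|f^j\|$ when $\|x^j\|=s$. Denote its iterates by $\psi^i$, and for $t\in(0,1)$ consider the planner

$$u_0^j=\operatorname{sat}(1-\|x^j\|)\frac{x^j}{\max\{\|x^j\|,t\}},\qquad u_i^j=\operatorname{sat}\big(1-\psi^i(\|x^j\|)\big)\,e\quad(i\ge1).$$

It is $O(1/t)$-Lipschitz. If all $\|x^j\|\ge t$, its rollout satisfies $x_i^j=\psi^i(\|x^j\|)e$ for $i\ge1$. All block norms are then minimal, so the plan is optimal. Hence $\varphi_1=O(\Lambda^{-d})$ at every tolerance. Lemma A.1 gives $r_1\ge d$ at every tolerance, and (7) gives $r_q\ge qd$. ∎

For $d=1$, the number $n+1$ in Theorem III.1 is therefore optimal, whatever rule selects among the candidates. Memory does not help: fix the filter's internal state, and let the disturbance move the plant to the state in part 1. Composing the input with a continuous surjection $[0,1]\to\mathbb U$ gives the same count for a single-input system.

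**Remark V.2.** Running a local solver for longer does not help either, if its iteration is continuous and does not increase $J$. Let $d=1$, and suppose that for each $x\in\mathbb X$ one of $n$ continuously initialized runs eventually has cost below one. The sets on which this has happened by a given iteration are open and increasing. By compactness, a fixed number of iterations would suffice on all of $\mathbb X$, contradicting the proof of part 1.

### B. Collision avoidance

Obstructions also arise from the constraints alone. Let $p_1,\dots,p_K:\mathbb R^n\to\mathbb R^d$, $d\ge2$, be continuous. They may describe the positions of $K$ vehicles relative to another vehicle or to obstacles. Suppose that, for every $j$:

- (i) One step is shorter than the clearance: $\|p_j(f(x,u))-p_j(x)\|<\|p_j(x)\|$ on $\mathbb X\times\mathbb U$.
- (ii) The terminal set prescribes a side: $v_j^\top p_j>0$ on $\mathcal S_f$ for some vector $v_j$.
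- (iii) All bearings occur safely: a continuous map $\iota:(S^{d-1})^K\to\mathcal S_{\rm PB}$, the same for all $j$, satisfies $p_j(\iota(y))/\|p_j(\iota(y))\|=y_j$.

**Proposition V.3.** Under Assumptions 1 and 2 and (i)–(iii), $r_q(\eta)\le q(d-1)$ for all $q\le K$ and all small $\eta$. In particular, at least $K+1$ planners are needed to avoid failure, and $r_q(\eta)=q$ if $d=2$.

*Proof.* By compactness, for small $\eta\le H/2$, (i) persists on $\{\ell_0\le2\eta\}\times\mathbb U$ and (ii) persists on $\{\alpha_fh_f\le2\eta\}$. Fix the last $K-q$ bearings and triangulate $M=(S^{d-1})^q$. Approximate $\iota$ on $M$ by a piecewise affine map $\iota'$ with $h(\iota'(y))<\eta$ and $y_j^\top p_j(\iota'(y))>0$. Its image is a polyhedron of dimension at most $q(d-1)$.

Suppose $q$ planners do not fail on this image. Then the open sets

$$A_j=\{y\in M:J\big(\iota'(y),\mu_j(\iota'(y))\big)<2\eta\}$$

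cover $M$. For $y\in A_j$, consider the rollout of $\mu_j$ from $\iota'(y)$ and the polygonal path through $y_j,\ p_j(x_0),\dots,p_j(x_N),\ v_j$. This path avoids the origin and depends continuously on $y$. Hence the projection $y\mapsto y_j$ is null-homotopic on $A_j$.

Let $\omega_j\in H^{d-1}(M;\mathbb Z_2)$ be the pullback of the generator under this projection. Then $\omega_j$ vanishes on $A_j$. Classes that vanish on the respective members of an open cover have zero cup product, whereas $\omega_1\cdots\omega_q\ne0$ by the Künneth formula [21, Sec. 3.2]. This contradiction proves the bound. Equality for $d=2$ follows from (7). ∎

### C. When a single planner suffices

One might hope to check for obstructions first and use a single network when there are none. In general no such check exists, and the single planner can be far harder to represent than $n+1$ planners.

**Proposition V.4.** There is a computable family of problems (1), indexed by words $\sigma$, with $n=2$, $m=5$, $N=2$, that satisfies Assumptions 1 and 2. For $H=1$ and $\eta=1/2$ it has the following properties.

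1. Three planners with Lipschitz constant polynomial in the length $|\sigma|$ never fail.
2. It is undecidable whether some single planner never fails.
3. Among the problems where one does, its least Lipschitz constant is bounded by no computable function of $|\sigma|$.

The proof is in Appendix C.

## VI. CONCLUSION

For convex input sets and the terminal condition (2), the online global optimization in a predictive control barrier function can be replaced by rollouts of $n+1$ continuous planners. The domain is unchanged, the safe set does not shrink, and recovery takes finite time. No smaller number works for all systems. With fewer planners, and apart from finitely many tolerances, any unavoidable failure volume decays as an integer power of the Lipschitz constant, given by the obstruction dimension. Identifying systems for which the planners can be trained efficiently remains open.

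## REFERENCES

[1] K. P. Wabersich and M. N. Zeilinger, "Predictive control barrier functions: Enhanced safety mechanisms for learning-based control," *IEEE Trans. Autom. Control*, vol. 68, 2023. arXiv:2105.10241.

[2] A. D. Ames et al., "Control barrier functions: Theory and applications," *Proc. European Control Conf.*, 2019.

[3] K. P. Wabersich and M. N. Zeilinger, "A predictive safety filter for learning-based control of constrained nonlinear dynamical systems," *Automatica*, vol. 129, 2021.

[4] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[5] A. Didier and M. N. Zeilinger, "Approximate predictive control barrier function for discrete-time systems," arXiv:2411.11610.

[6] J. Ohnemus, A. Didier, A. Aboudonia, A. Carron, and M. N. Zeilinger, "Distributed predictive control barrier functions: Towards scalable safety certification in modular multi-agent systems," arXiv:2603.29560.

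[7] J. Köhler and M. N. Zeilinger, "A model predictive control framework with robust stability guarantees under unbounded disturbances," arXiv:2207.10216.

[8] H. Hose, J. Köhler, M. N. Zeilinger, and S. Trimpe, "Approximate non-linear model predictive control with safety-augmented neural networks," arXiv:2304.09575.

[9] M.-L. Clement et al., "Safe approximate nonlinear model predictive control without expert demonstrations," arXiv:2603.24503.

[10] E. Sharony et al., "Learning multiple initial solutions to optimization problems," arXiv:2411.02158.

[11] A. S. Schwarz, "The genus of a fiber space," *Amer. Math. Soc. Transl.*, vol. 55, 1966.

[12] S. Smale, "On the topology of algorithms, I," *J. Complexity*, vol. 3, 1987.

[13] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, vol. 29, 2003.

[14] P. A. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bull. Amer. Math. Soc.*, vol. 71, 1965.

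[15] H. Federer and W. H. Fleming, "Normal and integral currents," *Ann. of Math.*, vol. 72, 1960.

[16] B. White, "Infima of energy functionals in homotopy classes of mappings," *J. Differential Geom.*, vol. 23, 1986.

[17] R. Nendorf, N. Scoville, and J. Strom, "Categorical sequences," *Algebr. Geom. Topol.*, vol. 6, 2006.

[18] J. Lu, Z. Shen, H. Yang, and S. Zhang, "Deep network approximation for smooth functions," *SIAM J. Math. Anal.*, vol. 53, 2021.

[19] S. Weinberger, *Computers, Rigidity, and Moduli*. Princeton Univ. Press, 2005.

[20] J. J. Rotman, *An Introduction to the Theory of Groups*, 4th ed. Springer, 1995.

[21] A. Hatcher, *Algebraic Topology*. Cambridge Univ. Press, 2002.

## APPENDIX

### A. Technical lemmas for the proof of Theorem III.3

Assumption 1 is in force throughout.

**Lemma A.1.** Let $p\in\{0,\dots,n\}$. If $\liminf_{\Lambda\to\infty}\Lambda^p\varphi_q(\eta,\Lambda)=0$, then $r_q(\eta')>p$ for all $\eta'>\eta$.

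*Proof.* Put $\beta=(\eta'-\eta)/2$ and $a=a(\beta)$. Let $P$ be a polyhedron of dimension at most $p$. For $\Lambda\ge1$, it is covered by at most $C_P\Lambda^p$ balls of radius $a/\Lambda$, with centers $y_l$ and $C_P$ independent of $\Lambda$.

Let $v$ be uniformly distributed on the ball $B_a$ of radius $a$ around the origin. For any $\Lambda$-Lipschitz planners $\mu$,

$$\Pr\big[y_l+v\in\mathcal F(\mu,\eta)\text{ for some }l\big]\le C_P\Lambda^p\,\frac{\operatorname{vol}\mathcal F(\mu,\eta)}{\operatorname{vol}B_a}.$$

By hypothesis, we can choose $\Lambda$ and $\mu$ so that this is less than one. Fix $v$ such that no $y_l+v$ lies in the failure set.

Given $x\in P$, choose $y_l$ within $a/\Lambda$ of $x$, and choose $j$ with $E(y_l+v,\mu_j(y_l+v))\le\eta$. Two applications of (3) give

$$E(x,\mu_j(x+v))\le E(x+v,\mu_j(x+v))+\beta\le\eta+2\beta=\eta'.$$

So the planners $\mu_j(\cdot+v)$ do not fail on $P$ at tolerance $\eta'$. ∎

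**Lemma A.2.** Let $r\in\{1,\dots,n\}$, $r_q(\eta)\ge r$ and $\eta'>\eta$. There is a constant $C$ such that, for every $\Lambda\ge1$, some random family $\mu^v$ of $q$ planners with Lipschitz constant $\Lambda$ satisfies

$$\Pr[x\in\mathcal F(\mu^v,\eta')]\le C\Lambda^{-r}\qquad\text{for all }x\in\mathbb R^n.$$

Here $v$ is uniform on $[0,1]^n$, and $\mu^v(x)$ is jointly continuous in $(x,v)$.

*Proof.* We solve the problem on the $(r-1)$-dimensional skeleton of a fine grid, and then map most states onto this skeleton.

*a) Planners on the skeleton.* Put $a=a(\eta'-\eta)$ and $b=a/(2\sqrt n)$. Let $\Sigma$ be the set of points with at least $n-r+1$ coordinates in $b\mathbb Z$. Its intersection with a large cube containing $\mathcal D_H$ is a polyhedron of dimension $r-1$. By hypothesis, some $q$ planners do not fail on it at tolerance $\eta$.

Approximate these planners within $a$ on the cube by $\Lambda_0$-Lipschitz planners $\nu_j$, with $\Lambda_0\ge1$. By (3), and since $E$ vanishes outside $\mathcal D_H$,

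$$y\in\Sigma,\quad\|x-y\|\le a\quad\Longrightarrow\quad\min_jE(x,\nu_j(y))\le\eta'.\tag{9}$$

*b) A map towards the skeleton.* For $\xi\in\mathbb R^n$, let $o_l=\lfloor\xi_l\rfloor+\frac12$. Let $\rho(\xi)$ be the $r$th smallest of the numbers

$$|\xi_l-o_l|=\operatorname{dist}(\xi_l,\mathbb Z+\tfrac12),\qquad l=1,\dots,n.$$

The function $\rho$ is at most $\frac12$ and is $1$-Lipschitz for the maximum norm. For $0<t\le\frac12$, define

$$Q_t(\xi)_l=o_l+\frac12\operatorname{sat}\frac{\xi_l-o_l}{\max\{\rho(\xi),t\}} .$$

This map keeps each point in its closed unit cell. If $\xi_l\in\mathbb Z$, the formulas from the adjacent cells both give $Q_t(\xi)_l=\xi_l$, so $Q_t$ is continuous.

On $\{\tau\ge t\}$, the function $(s,\tau)\mapsto\operatorname{sat}(s/\tau)$ is $1/t$-Lipschitz in each argument. Hence $Q_t$ is $\sqrt n/t$-Lipschitz on each cell, and therefore globally.

If $\rho(\xi)\ge t$, at least $n-r+1$ coordinates saturate and are mapped to integers. In that case $bQ_t(\xi)\in\Sigma$.

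*c) Random shift.* For $\Lambda\ge2\sqrt n\Lambda_0$, put $t=\sqrt n\Lambda_0/\Lambda$ and

$$\mu_j^v(x)=\nu_j\big(bQ_t(x/b+v)\big).$$

These planners are $\Lambda$-Lipschitz, and $\|bQ_t(x/b+v)-x\|\le2b\sqrt n=a$. By (9), they can fail at $x$ only if $\rho(x/b+v)<t$. This requires $r$ coordinates of $x/b+v$ to lie within $t$ of $\mathbb Z+\frac12$, which has probability at most $\binom nr(2t)^r$.

For smaller $\Lambda$, use constant planners and enlarge $C$. ∎

### B. Proof of Proposition IV.2

Absolute values, minima of two numbers and $\operatorname{clip}$ each take a constant number of ReLU neurons. Let $y=[x]_l/b\in[0,2^B]$.

The folds $y\leftarrow|y-2^i|$, $i=B-1,\dots,0$, preserve the distance to $\mathbb Z$ and end in $[0,1]$, where that distance is $\min\{y,1-y\}$. So $g$ is computed exactly with $O(nB)$ neurons.

Where $g>0$, every coordinate $y$ is more than $1/(4(n+1))$ away from $\mathbb Z$. Starting again from the original $y$, the recursion

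$$\beta_i=\operatorname{clip}\big(4(n+1)(y-2^i)\big),\qquad y\leftarrow y-2^i\beta_i,\qquad i=B-1,\dots,0,$$

then produces the exact bits of $\lfloor y\rfloor$.

Replace each NAND gate with inputs $\beta,\beta'$ by $\operatorname{clip}(2-\beta-\beta')$. The outputs are the correct bits where $g>0$, and they lie in $[0,1]$ everywhere. For each output $\beta$ we therefore have $g\beta=(g+\beta-1)^+$ on the whole cube. Since $\pi(z)$ is affine in its bits, $\nu$ is affine in $g$ and these products. ∎

### C. Proof of Proposition V.4

By the Novikov–Boone theorem [20, Ch. 12], there is a finitely presented group in which no algorithm decides whether a word is trivial. Realize it as the fundamental group of a finite simplicial 2-complex $Z$, embedded with rational vertices in $\mathbb U=[-1,1]^5$. Fix a rational $\delta>0$ such that the closed $2\delta$-neighborhood of $Z$ retracts onto $Z$.

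A word $\sigma$ defines a computable edge loop $\lambda_\sigma:S^1\to Z$ with Lipschitz constant $O(|\sigma|)$. Put

$$W_\sigma(x,u)=\operatorname{dist}(u,Z)+\operatorname{clip}(2\|x\|-1)\,\big\|u-\lambda_\sigma(x/\|x\|)\big\|,$$

where the second term is zero at $x=0$. Define the problem by

$$f=(W_\sigma/\delta,\,0),\quad c=\|x\|-1,\quad h_f=\|x\|-\tfrac14,\quad\gamma_f=\tfrac14,\quad\Delta_1=\tfrac12,\quad\alpha_f=1.$$

Every state can be sent to the origin in one step, and $\ell_1=0$ on $\mathcal D_f$. Hence Assumptions 1 and 2 hold and $h=\ell_0$. The cost is $O(1+|\sigma|^2)$-Lipschitz in $x$, so Proposition IV.1 gives statement 1.

Suppose $\sigma$ is trivial. The map $\lambda_\sigma(x/\|x\|)$ on $\|x\|\ge\frac12$ then extends to a continuous map $\kappa:\mathbb R^2\to Z$. For any $z_0\in Z$, the planner $(\kappa(x),z_0)$ is optimal everywhere.

Conversely, a planner that never fails has $\ell_1(x_1)\le\frac12$ on the unit disc. Its first input $\kappa$ thus satisfies $W_\sigma(x,\kappa(x))\le\delta$ there. Even the weaker bound $2\delta$, for any continuous $\kappa$, forces $\sigma$ to be trivial. Indeed, $\kappa$ then maps the disc into the $2\delta$-neighborhood of $Z$, and on the boundary the segments from $\kappa$ to $\lambda_\sigma$ stay in this neighborhood. Retracting onto $Z$ contracts the loop. This proves statement 2.

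Finally, suppose there were a computable bound $\Lambda(|\sigma|)$ on the Lipschitz constant. We could then list finitely many piecewise bilinear maps $[-1,1]^2\to\mathbb U$ with rational data that approximate every $\Lambda(|\sigma|)$-Lipschitz map within $\delta/8$. The function $W_\sigma$ is $2$-Lipschitz in $u$. If $\sigma$ is trivial, some listed map therefore has $W_\sigma\le5\delta/4$ on the disc. If $\sigma$ is nontrivial, each listed map has a maximum above $2\delta$. These maxima can be computed to accuracy $\delta/4$, which would decide the word problem. This proves statement 3. ∎
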